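# The Limits of Monotone Relaxation in Reweighted ℓ₂ Methods for Log-Sum-Type Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteratively reweighted $\ell_2$ algorithm for sparse optimization over a compact convex set. The penalty is $\varphi(|t|)$, where $\varphi$ is smooth on $[0,\infty)$, concave and nonlinear, with $\varphi'>0$. This covers the log-sum, exponential, fraction and arctangent penalties, but not $\ell_p$. For each such penalty we construct a single three-dimensional problem on which, from an open set of starting points, *every* nonincreasing choice of relaxation parameters produces a nonstationary cluster point. For a prescribed scalar schedule $\epsilon_k\downarrow0$, we prove that at least one stationary cluster point is guaranteed on all problems if and only if $\sum_k\sqrt{\epsilon_k}=\infty$. Finally, we give a rule that may increase the parameter and under which all cluster points are stationary.

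## 1 Introduction

Concave penalties are widely used to obtain sparse solutions in statistics, signal recovery and communications. They are often minimized by reweighting, which replaces the penalty by a weighted $\ell_1$ norm [9] or a weighted sum of squares [11]. The second choice gives smooth subproblems. Its weights are singular at zero, so it needs a relaxation parameter $\epsilon$, which is normally reduced as the iteration proceeds.

Wang, Zhang, Shi and Hu [17] put both variants into one framework, the adaptively iterative reweighted (AIR) algorithm. It admits general penalties, a convex constraint and any nonincreasing sequence of relaxation vectors. Their introduction announces, for both variants, that every limit point is stationary for the unrelaxed problem. Their theorem on vanishing relaxation [17, Theorem 4] is stated only for the $\ell_1$ variant, and their conclusion asks for a dynamic update of $\epsilon$. This leaves open which updates, if any, give the announced guarantee for the $\ell_2$ variant.

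Earlier results do not decide this. Lu [13] proved the guarantee for unconstrained $\ell_p$ regularization, $0<p<1$, where stationarity places no condition on zero components. Burke, Curtis, Wang and Wang [8] gave an adaptive nonincreasing rule for convex problems, and proved optimality of cluster points along the iterations at which $\epsilon$ is reduced. Beck [4] obtained rates for convex problems with fixed $\epsilon$. The recovery guarantees for basis pursuit in [11, 12] assume a null space property.

The closest negative results each concern one particular rule. Rosen and Xue [16] showed that the unrelaxed iteration can converge to a nonoptimal point of a location problem. Aravkin, Burke and He [2] found instances on which the rule of [11] fails, and repaired it with another nonincreasing rule.

We show that no such repair exists for the nonconvex penalties of Assumption 1 below, which are smooth on $[0,\infty)$ and have positive derivative. For each of these penalties, with compact convex constraints, our contributions are as follows.

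- **No nonincreasing rule makes every cluster point stationary (Theorem 1).** One problem in $\mathbb R^3$, with a $C^\infty$ strongly convex loss and a box constraint, defeats all nonincreasing sequences of relaxation vectors from an open set of starting points. The sequence may be adaptive, random, or chosen with full knowledge of the problem.
- **The weaker guarantee has an exact threshold (Theorem 2).** A scalar schedule $\epsilon_k\downarrow0$ yields a stationary cluster point on every problem exactly when $\sum_k\sqrt{\epsilon_k}=\infty$. For any other schedule, including every geometric one, there is a problem on which the whole sequence converges to a nonstationary point. Its dimension is an absolute constant.
- **Monotonicity is the obstruction (Theorem 3).** If $\sqrt\epsilon$ may grow by a fraction of the guaranteed decrease in each step, a simple rule makes every cluster point stationary.

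Several ideas come from elsewhere. Spiral valleys for descent methods go back to Curry [10]; see also [1]. Theorem 1 combines such a valley with a delayed loss of stability, a phenomenon familiar from slow–fast systems [14]. The new ingredient is a sequence of gates that the iterates cannot pass until every relaxation parameter is tiny. Theorem 2 fits a convex set to a prescribed trajectory, in the spirit of Bolte and Pauwels [7]. That trajectory follows a snowflake curve, as in Whitney's example [18]. The sufficiency half of Theorem 2 is the usual variable smoothing argument; compare [6].

### 1.1 Organization

Section 2 states the problem and §3 the algorithms. Section 4 proves the three theorems. Section 5 lists open questions.

### 1.2 Notation and preliminaries

Norms are Euclidean, $\mathbf 1$ is the vector of ones, and $N(x|X)$ is the normal cone to $X$ at $x$. The projection onto an interval $I$ is $\Pi_I$. The letters $c,C$ denote positive constants that may change between occurrences. We use the following case of Assouad's embedding theorem.

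**Proposition 1** [3]. *There are an integer $d_0$, a constant $C$ and a map $A:\mathbb R\to\mathbb R^{d_0}$ with $A(0)=0$ such that*
$$|s-s'|^{1/2}\le\|A(s)-A(s')\|\le C|s-s'|^{1/2}\qquad\text{for all }s,s'.$$

## 2 Problem statement

### 2.1 The problem

Split $x\in\mathbb R^n$ into groups $x_1,\dots,x_m$ and consider
$$\min_{x\in X}\ J_0(x):=f(x)+\Phi(x),\qquad \Phi(x):=\sum_{i=1}^m\varphi(\|x_i\|).\tag{1}$$

**Assumption 1.**

(i) $X$ is nonempty, compact and convex, and $f:\mathbb R^n\to\mathbb R$ is convex and $C^1$.

(ii) $\varphi\in C^\infty[0,\infty)$ is concave and not linear, with $\varphi(0)=0$ and $\varphi'>0$.

This assumption holds throughout. After dividing $J_0$ by a constant, we take $\varphi'(0)=1$. The counterexamples use groups of size one.

### 2.2 Sparsity-inducing functions

Up to this normalization, Assumption 1 covers the penalties called EXP, LOG, FRA and TAN in [17]:
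$$1-e^{-pt},\qquad \log(1+pt),\qquad \frac{t}{t+p},\qquad \arctan(pt)\qquad(p>0).$$
It does not cover $\ell_p$, SCAD or MCP.

## 3 The reweighted ℓ₂ algorithm

### 3.1 Smoothing

For $\epsilon\in(0,\infty)^m$ put
$$J(x;\epsilon):=f(x)+\sum_i\varphi\Big(\sqrt{\|x_i\|^2+\epsilon_i}\Big),\qquad \omega(t):=\frac{\varphi'(t)}t .$$
Then $J_0(x)\le J(x;\epsilon)\le J_0(x)+\sum_i\sqrt{\epsilon_i}$. Also $\omega'<0$ and $0<\omega(t)\le1/t$ on $(0,\infty)$.

### 3.2 Monotone and nonmonotone updates

The $\ell_2$ variant of AIR is as follows.

> **Algorithm 1** [17]. Choose $x^0\in X$ and $\epsilon^0\in(0,\infty)^m$. For $k=0,1,\dots$:
>
> 1. Set $\sigma_i^k=(\|x_i^k\|^2+\epsilon_i^k)^{1/2}$. Let $x^{k+1}$ be the minimizer over $X$ of $G_k(x):=f(x)+\frac12\sum_i\omega(\sigma_i^k)\|x_i\|^2$.
> 2. Choose any $\epsilon^{k+1}$ with $0<\epsilon^{k+1}\le\epsilon^k$ componentwise.

We call the relaxation *scalar* if $\epsilon^k=\epsilon_k\mathbf 1$, and then write $\delta_k=\sqrt{\epsilon_k}$. Define the decrease and the residual by
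$$D_k:=\frac12\sum_i\omega(\sigma_i^k)\|x_i^{k+1}-x_i^k\|^2,\qquad R_k:=\Big(\sum_i\omega(\sigma_i^k)^2\|x_i^{k+1}-x_i^k\|^2\Big)^{1/2}.$$
For scalar relaxation, the bound $\omega(\sigma_i^k)\le1/\delta_k$ gives
$$D_k\ge\tfrac12\delta_kR_k^2.\tag{2}$$

Our modification changes only Step 2. Its reduction test is of the kind used in [8]. When the test fails, the parameter is raised rather than held fixed.

> **Algorithm 2.** Choose $x^0\in X$, $\delta_0>0$ and $\kappa\in(0,\frac1{2m}]$. For $k=0,1,\dots$:
>
> 1. Compute $x^{k+1}$ as in Algorithm 1, with $\epsilon^k=\delta_k^2\mathbf 1$.
> 2. If $R_k\le\delta_k$, set $\delta_{k+1}=\delta_k/2$. Otherwise set $\delta_{k+1}=\delta_k+\kappa D_k$.

## 4 Convergence analysis

### 4.1 First-order optimality and descent

The function $\varphi(\|x_i\|)-\|x_i\|$ is $C^1$. Hence (1) minimizes the sum of a convex and a $C^1$ function, and Fréchet, limiting and Clarke stationarity coincide [15]. A point $x\in X$ is *stationary* if
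$$0\in\nabla f(x)+\partial\Phi(x)+N(x|X).$$
Equivalently, $J_0'(x;z-x)\ge0$ for all $z\in X$.

At $x_i=0$, the subdifferential of the $i$th penalty term is the unit ball. This is why [17, Lemma 7] does not give stationarity here: it accepts a multiplier of any size for the constraint $x_i=0$. The bounded-weight result [17, Theorem 3] does not apply as $\epsilon\to0$ either, because $\omega(0+)=\infty$. This includes EXP, despite the entry in [17, Table 1].

**Lemma 1.** *Let $f$ be $\mu$-strongly convex, with $\mu\ge0$. In both algorithms,*
$$J(x^{k+1};\epsilon^k)\le J(x^k;\epsilon^k)-D_k-\tfrac\mu2\|x^{k+1}-x^k\|^2.\tag{3}$$
*In Algorithm 1, $J(x^k;\epsilon^k)$ is nonincreasing and, with $B=\max_X\|x\|$,*
$$\sum_k\Big(D_k+\tfrac\mu2\|x^{k+1}-x^k\|^2\Big)\le\max_Xf-\min_Xf+mB.\tag{4}$$

*Proof.* The function $t\mapsto\varphi(\sqrt t)$ is concave with derivative $\omega(\sqrt t)/2$. Therefore
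$$J(x^{k+1};\epsilon^k)-J(x^k;\epsilon^k)\le G_k(x^{k+1})-G_k(x^k),$$
and strong convexity of $G_k$ gives (3). Monotonicity follows because $J$ is nondecreasing in $\epsilon$.

For $x\in X$, the function $J(x;\epsilon)-\sum_i\varphi(\sqrt{B^2+\epsilon_i})$ is also nondecreasing in $\epsilon$, since $\omega$ is decreasing. It takes values in $[\min_Xf-mB,\max_Xf]$. Summing (3) for this function gives (4). ∎

**Lemma 2.** *Suppose that $\epsilon^k\to0$, and that $x^k\to\bar x$ and $R_k\to0$ along a subsequence. Then $\bar x$ is stationary.*

*Proof.* The weights are bounded away from zero, so $x^{k+1}\to\bar x$ along the subsequence. The vector $\omega(\sigma_i^k)x_i^k$ has norm at most one. If $\bar x_i\neq0$, it tends to the gradient of $\varphi(\|\cdot\|)$ at $\bar x_i$. Since $R_k\to0$, a further subsequence of $(\omega(\sigma_i^k)x_i^{k+1})_i$ converges to an element of $\partial\Phi(\bar x)$. Now pass to the limit in $-\nabla G_k(x^{k+1})\in N(x^{k+1}|X)$. ∎

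### 4.2 Failure of every nonincreasing relaxation

The variables in this subsection are $x=(u_1,u_2,y)$. The point $u$ descends a spiral valley. Each turn contains a stretch on which $y=0$ is not optimal, but there $y$ can grow only by a bounded factor per step. Before that stretch comes a gate, which lets $u$ through only after $y$ and all relaxation parameters have become extremely small. The stretch is then crossed before $y$ has time to grow.

#### 4.2.1 Construction of the problem

Fix a nondegenerate compact interval $I\subset(0,\infty)$ and $\gamma>0$ with $\varphi''\le-2\gamma$ on $I$. Choose $\psi\in C^\infty(\mathbb R)$ with $\psi=-\varphi$ on $I$ and $\psi''\ge\gamma$. Fix $C_0$ such that
$$|t-t'|\le C_0(\min I)\,|\omega(t)-\omega(t')|\qquad(t,t'\in I).$$

**Lemma 3.** *There are a rectangle $Q=I_1\times I_2\subset I\times I$, an injective $C^\infty$ local diffeomorphism $\Psi:(-1,\infty)\times(-2,2)\to\mathbb R^2$, and $g\in C_c^\infty(\mathbb R^2)$ with $0\le g\le2$, with the following properties. Here $\Omega:=\Psi([0,\infty)\times[-1,1])$ and $r=0,1,\dots$.*

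*(a) For $10r-1<\theta<10r+5$ we have $\Psi(\theta,w)=(a_r-\ell_r\theta,\ b_r+d_rw)$, with $\ell_r,d_r>0$. At these points, $g$ is an affine function of $u_1$ alone, with slope $c_g>0$ and values in $[\frac14,\frac13]$.*

*(b) $g(\Psi(\theta,w))=2$ for $10r+7\le\theta\le10r+8$.*

*(c) $\Omega\subset Q$, and $\Psi(0,1)$ is the upper right corner of $Q$. Points of $\Omega$ with $\theta>0$ and $w<1$ are interior to $Q$. So are points of $\Omega$ with $g\ge\frac12$.*

*Proof.* Take a small stadium with smoothed joints in the interior of $I\times I$. Parametrize its boundary regularly and counterclockwise by $S:\mathbb R/10\mathbb Z\to\mathbb R^2$. Let $S([-1,6])$ be the horizontal top edge, traversed at constant speed, and let $S([7,8])$ be the bottom edge. Write $n(\theta)$ for the outer unit normal.

Choose a small, smooth, nonincreasing $\rho>0$ that is locally constant outside the intervals $[10r+7,10r+8]$ and satisfies $\rho(\theta+10)=\rho(\theta)/4$. Put
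$$\Psi(\theta,w)=S(\theta)+\rho(\theta)(1+w/4)\,n(\theta).$$
Different turns are disjoint because $3/8<1/2$.

Now stretch the straight part $\theta<6$ horizontally, affinely on $(-1,5]$, until the section $\theta=0$ lies to the right of all later turns. The prolonged strip passes above those turns, so $\Psi$ remains injective. Let $Q$ be the bounding rectangle of $\Omega$, slightly enlarged to the left and downwards.

On a disc containing the image of $\Psi$, take $g$ affine in $u_1$ with small positive slope above the line of the top edge, and equal to $2$ below the line of the bottom edge. Extend it smoothly. ∎

The *$r$th turn* is $\Psi([10r,10r+10]\times[-1,1])$. By compactness, there are nonincreasing numbers $\varrho_r>0$ with the following property. Any point within distance $\varrho_r$ of a point $\Psi(\theta,w)$ of the $r$th turn equals $\Psi(\theta',w')$ with $|\theta'-\theta|\le\frac12$ and $|w'-w|\le\frac12$.

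Choose smooth $\pi,\tilde\pi\ge0$, supported in $(-1,5)$ and $[4,10]$ respectively, such that $\pi=1$ on $[0,4]$ and $\sum_{r\in\mathbb Z}(\pi+\tilde\pi)(\theta-10r)=1$. For positive parameters $M_r,s_r,p_r$, define
$$p(\theta)=\sum_{r\ge0}(p_r\pi+s_r\tilde\pi)(\theta-10r),\qquad e(\theta)=\int_\theta^\infty p,$$
$$M(\theta)=\exp(\theta)\sum_{r\ge0}M_r(\pi+\tilde\pi)(\theta-10r).$$
The part $10r\le\theta\le10r+4$ is the *$r$th gate*. There $p=p_r$ and $M'=M$.

Let $\chi$ be a smooth cutoff that equals $1$ on $[-\frac12,\infty)\times[-\frac32,\frac32]$ and vanishes when $\theta\le-\frac34$ or $|w|\ge\frac74$. Set
$$F(\Psi(\theta,w))=\chi(\theta,w)\big(e(\theta)+M(\theta)w^2\big),$$
and $F=0$ off the image of $\Psi$.

A partition of unity in $\theta$ writes $F$ as a series of functions in $C_c^\infty(\mathbb R^2)$, one for each turn. The $r$th term depends linearly on the parameters of index at least $r-2$, and we can make its $C^{r+2}$ norm as small as we wish. Hence there are $\eta_r>0$ such that, whenever $M_r,s_r,p_r\le\eta_r$ for all $r$, the function $F$ is $C^\infty$ and
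$$\|F\|_{C^2}\le\min\Big\{\frac\gamma4,\frac1{2C_0}\Big\},\qquad 4C_0\|\nabla F\|\le\varrho_r\ \text{ on the $r$th turn}.\tag{5}$$

Fix $M_r=\eta_r$. Then fix $s_r\le\eta_r$ so small that, for every choice of $p_j\le s_j$,
$$e(10r)\le10\sum_{j\ge r}s_j\le\frac18\min_{[0,10r+14]}M\qquad\text{for all }r.\tag{6}$$
Only the numbers $p_r\in(0,s_r]$ remain to be chosen.

Let $\Lambda$ be smooth and bounded, with $\Lambda(t)=t$ on $[-3,3]$, $|\Lambda'|\le1$ and $|\Lambda''|\le\frac14$. Define
$$f(u,y)=\psi(u_1)+\psi(u_2)+F(u)-g(u)\frac{\Lambda(Ky)}K+\frac K2y^2,\qquad X=Q\times\Big[-\frac3K,\frac3K\Big].$$
The $uu$ block of $\nabla^2f$ is at least $\frac34\gamma-C/K$, the $yy$ entry is at least $K/2$, and the mixed block is bounded by $\|\nabla g\|_\infty$. We can therefore fix $K$, independently of the $p_r$, so large that $f$ is $\gamma/2$-strongly convex and
$$Kt+\varphi'(t)\ge1\quad(t\ge0),\qquad 8C_0\|\nabla g\|_\infty\le K\varrho_0.\tag{7}$$
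On $X$, the objective is
$$J_0(u,y)=F(u)-g(u)y+\tfrac K2y^2+\varphi(|y|).\tag{8}$$

**Lemma 4.** *A point $(u,y)\in X$ is not stationary if $g(u)=2$ and $y=0$. It is also not stationary if $u\in\Omega$ and $g(u)\le\frac12$.*

*Proof.* In the first case, the derivative of (8) in the direction of increasing $y$ is $-1$.

In the second case, if $y\ne0$, moving $y$ towards zero has negative derivative by (7). If $y=0$ and $w\neq0$, move $w$ towards zero. If $y=w=0$, increase $\theta$. These motions are feasible and have negative derivative. ∎

#### 4.2.2 Behavior of the iterates

A *run* is any execution of Algorithm 1 on this problem with
$$x^0\in X_0:=\Psi\big([0,1]\times[-\tfrac12,1]\big)\times[-3/K,3/K].$$
Constants below may depend on $r$, but not on the run or on any $p_j$. By (4), there is such a constant $E$ with
$$\sum_k\|u^{k+1}-u^k\|^2\le E.\tag{9}$$

Put $P^k=\nabla F(u^{k+1})-y^{k+1}\nabla g(u^{k+1})$. The optimality conditions of the subproblem are
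$$y^{k+1}=\frac{g(u^{k+1})}{K+\omega(\sigma_3^k)},\qquad \omega(u_i^{k+1})=\Pi_{\omega(I_i)}\Big(\omega(\sigma_i^k)+\frac{P_i^k}{u_i^{k+1}}\Big)\quad(i=1,2).\tag{10}$$
The projection can be omitted when $u_i^{k+1}$ is interior to $I_i$. By (7),
$$0\le y^{k+1}\le\min\{2/K,\ g(u^{k+1})\,\sigma_3^k\}.\tag{11}$$

Let $\tilde u_i^k=\min\{\sigma_i^k,\max I_i\}$, so that $\omega(\tilde u_i^k)=\Pi_{\omega(I_i)}\omega(\sigma_i^k)$. Then (10) gives $\|u^{k+1}-\tilde u^k\|\le C_0\|P^k\|$. With the Hessian bound in (5), this yields
$$\|u^{k+1}-\tilde u^k\|\le2C_0\big(\|\nabla F(\tilde u^k)\|+y^{k+1}\|\nabla g\|_\infty\big).\tag{12}$$

When $u^k\in\Omega$, write $u^k=\Psi(\theta^k,w^k)$. Call step $k$ *regular* if $u^k,u^{k+1}\in\Omega$ and $\theta^{k+1}\le\theta^k+\frac12$. Put
$$\Omega_r=\Psi([0,10r+3]\times[-1,1]),\qquad t_r=\inf\{k:u^k\notin\Omega_r\}\in\mathbb N\cup\{\infty\}.$$

**Lemma 5.** *In every run, all steps $k<t_0$ are regular.*

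*Proof.* We also show by induction that $w^k\ge-\frac12$. Suppose this holds for some $k<t_0$. By Lemma 3(a) and (c), $\tilde u^k\in\Psi([0,\theta^k]\times[w^k,1])$. By (5), (7), (11) and (12), $\|u^{k+1}-\tilde u^k\|\le\varrho_0$. Since $u^{k+1}\in Q$, it follows that $0\le\theta^{k+1}\le\theta^k+\frac12$ and $|w^{k+1}|\le1$.

If $w^{k+1}\le0$, then $P_2^k\le0$, and (10) gives $u_2^{k+1}\ge\tilde u_2^k\ge u_2^k$. In either case, $w^{k+1}\ge\min\{w^k,0\}\ge-\frac12$. ∎

The next lemma shows that a gate cannot be passed while any relaxation parameter is large.

**Lemma 6.** *Fix $r$ and $\nu>0$. If $p_r$ is small enough, the following holds for all choices of the other $p_j$ and every run. If $t_r<\infty$ and all steps $k<t_r$ are regular, then there is an index $1\le k_r\le t_r$ with*
$$\theta^{k_r}\ge10r,\qquad |w^{k_r}|\le\nu,\qquad y^{k_r}\le\nu,\qquad \max_i\epsilon_i^{k_r}\le\nu^2.$$

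*Proof.* Let $k'$ be the last index before $t_r$ with $\theta^{k'}\le10r+1$. The steps $k'<k<t_r$ have both endpoints in $10r+1<\theta\le10r+\frac72$. Together they increase $\theta$ by at least $\frac32$. For these steps $u_1^{k+1}$ is interior to $I_1$, so (10) gives
$$\big[\omega(u_1^{k+1})-\omega(u_1^k)\big]+\big[\omega(u_1^k)-\omega(\sigma_1^k)\big]+\frac{M(\theta^{k+1})(w^{k+1})^2}{\ell_ru_1^{k+1}}+\frac{c_g\,y^{k+1}}{u_1^{k+1}}=\frac{p_r}{\ell_ru_1^{k+1}}.$$

Call such a step *forward* if $\theta^{k+1}>\theta^k$. In a forward step all four terms on the left are nonnegative, so each is $O(p_r)$. In particular, $\theta^{k+1}-\theta^k=O(p_r)$. There are therefore at least $c/p_r$ forward steps. By (9), one of them satisfies $\|u^{k+1}-u^k\|=O(\sqrt{p_r})$. Fix this $k$.

We have $w^{k+1}=O(\sqrt{p_r})$ and $y^{k+1}=O(p_r)$. For small $p_r$, the coordinate $u_2^{k+1}$ is thus interior to $I_2$, and (10) gives
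$$\omega(u_2^k)-\omega(\sigma_2^k)=\omega(u_2^k)-\omega(u_2^{k+1})+\frac{2M(\theta^{k+1})w^{k+1}}{d_ru_2^{k+1}}=O(\sqrt{p_r}).$$
For $t\in I$ we have $\omega(t)-\omega(\sqrt{t^2+\epsilon})\ge c\min\{\epsilon,1\}$. Hence $\epsilon_1^k=O(p_r)$ and $\epsilon_2^k=O(\sqrt{p_r})$.

Finally, $g(u^{k+1})\ge\frac14$, so the formula for $y^{k+1}$ forces $\omega(\sigma_3^k)\ge c/p_r$ when $p_r$ is small. Thus $\sqrt{\epsilon_3^k}\le\sigma_3^k=O(p_r)$. Take $k_r=k+1$. ∎

After the gate, monotonicity keeps the relaxation small for the whole of the next turn.

**Lemma 7.** *Fix $r$. If $p_r$ is small enough, the following holds for all choices of the other $p_j$ and every run. If $t_r<\infty$ and all steps $k<t_r$ are regular, then:*

*(i) $y^k\le2^{-r}$ for $t_r\le k<t_{r+1}$;*

*(ii) only finitely many $k<t_{r+1}$ satisfy $g(u^k)\ge\frac12$;*

*(iii) all steps $k<t_{r+1}$ are regular.*

*Proof.* The compact set $Z=\Omega_{r+1}\cap\{g\ge\frac12\}$ lies in the interior of $Q$. By Lemma 3(a), $\nabla F$ does not depend on any $p_j$ on $Z$. It does not vanish on $\Omega$, so $\lambda:=\min_Z\|\nabla F\|>0$.

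Let $\zeta\in(0,2^{-r}]$. Suppose that $u^{k+1}\in Z$, $y^{k+1}\le\zeta$ and $\max_i\epsilon_i^k\le\zeta^2$. Then (10) gives
$$\lambda-C\zeta\le\|P^k\|\le C\big(\|u^{k+1}-u^k\|+\zeta\big).$$
For small $\zeta$, such a step has length at least $c\lambda$. By (9), there are at most $N$ such steps, where $N$ does not depend on $\zeta$.

Apply Lemma 6 with $\nu=4^{-N-1}\zeta$, and put $Y_k=\max\{y^k,\nu\}$. Because the relaxation is nonincreasing, we have $\max_i\epsilon_i^k\le\nu^2$ and $\sigma_3^k\le2Y_k$ for all $k\ge k_r$. For these $k$, (11) gives
$$Y_{k+1}\le4Y_k,\qquad\text{and}\qquad Y_{k+1}\le Y_k\ \text{ if }g(u^{k+1})\le\tfrac12.$$

Suppose that $k_r\le k<t_{r+1}$ and that $Y_j\le\zeta$ for $k_r\le j\le k$. Then at most $N$ indices $j\in(k_r,k]$ have $u^j\in Z$. So $Y_k\le4^N\nu$ and $Y_{k+1}\le\zeta$. By induction, $y^k,y^{k+1}\le\zeta$ whenever $k_r\le k<t_{r+1}$. This proves (i) and (ii).

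For the same indices, (8) and Lemma 1 give
$$M(\theta^k)(w^k)^2\le F(u^k)\le J_0(x^k)+2\zeta\le J(x^{k_r};\epsilon^{k_r})+2\zeta\le e(10r)+C\zeta.$$
By (6), $|w^k|\le\frac12$ if $\zeta$ is small. Moreover $\|\tilde u^k-u^k\|\le2\zeta$, so (12) implies
$$\|u^{k+1}-u^k\|\le2C_0\|\nabla F(u^k)\|+C\zeta.$$
Require also $C\zeta\le\varrho_{r+1}/2$. By (5), each of $\theta$ and $w$ then changes by at most $\frac12$. Points with $\theta<0$ lie outside $Q$, so the step is regular. This proves (iii).

All requirements on $\zeta$ are independent of the $p_j$. We may therefore choose $\zeta$ first and then obtain $p_r$ from Lemma 6. ∎

We can now prove the first main result.

**Theorem 1.** *Let $\varphi$ satisfy Assumption 1(ii). There are a strongly convex $f\in C^\infty(\mathbb R^3)$ and compact boxes $X_0\subset X\subset\mathbb R^3$ with nonempty interior such that the following holds. For every $x^0\in X_0$ and every componentwise nonincreasing sequence $\epsilon^k\in(0,\infty)^3$, the iterates of Algorithm 1 have a cluster point that is not stationary for (1).*

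*Proof.* Choose each $p_r\le s_r$ as in Lemma 7, and consider any run.

Suppose first that some $t_r$ is infinite, and take the least such $r$. All $u^k$ lie in the compact set $\Omega_r$. We have $g(u^k)<\frac12$ for all large $k$, by Lemma 3(a) if $r=0$ and by Lemmas 5 and 7 otherwise. By Lemma 4, no cluster point is stationary.

Suppose now that every $t_r$ is finite. By Lemmas 5 and 7, all steps are regular. So for each $r$ there is $k\in(t_r,t_{r+1})$ with $10r+7\le\theta^k\le10r+8$. At this index, $g(u^k)=2$ and $0\le y^k\le2^{-r}$. These iterates have a cluster point $(\bar u,0)$ with $g(\bar u)=2$. By Lemma 4, it is not stationary. ∎

**Remark 1.** The $\ell_1$ variant of AIR has bounded weights for these penalties. By [17, Theorem 3], all its cluster points on the same problem are stationary whenever $\epsilon^k\to0$. Theorem 1 therefore separates the two variants.

### 4.3 Existence of stationary cluster points

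Theorem 1 leaves room for the weaker guarantee that *some* cluster point is stationary. Fix a scalar schedule $\epsilon_k\downarrow0$. To defeat a schedule with $\sum_k\delta_k<\infty$, we use a convergent trajectory whose steps are much longer than $\sqrt{\delta_k}$. Such a trajectory may have infinite length, and Proposition 1 provides its shape.

**Lemma 8.** *There are absolute constants $d_1,c,C$ with the following property. Let $b:\mathbb R\to(0,\infty)$ be integrable and $C^2$, with $|b'|,|b''|\le2b$. Then there is a bounded $C^2$ curve $\Gamma:\mathbb R\to\mathbb R^{d_1}$, tending to $0$ at $+\infty$, such that*
$$\|\Gamma'\|,\|\Gamma''\|\le C\sqrt b,\qquad \|\Gamma(t)-\Gamma(t')\|^2\ge c\min\{|t-t'|,1\}\,\Big|\int_t^{t'}b\Big|.$$

*Proof.* On a unit interval, $b$ varies by a factor of at most $e^2$. In particular, $b$ is bounded and tends to zero at infinity.

Put $B(t)=\int_t^\infty b$. Let $\Gamma^{(1)}$ be the convolution of $A\circ B$ with a mollifier supported in $[-h,h]$, where $h\le1$. Then
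$$\|\Gamma^{(1)}(t)-A(B(t))\|\le C\sqrt{h\,b(t)}.$$
Subtracting $A(B(t))$ inside the differentiated convolution bounds the first two derivatives by $C_h\sqrt{b(t)}$.

If $|t-t'|\ge1$, then $|B(t)-B(t')|\ge e^{-2}\max\{b(t),b(t')\}$. For a small absolute $h$, this gives
$$\|\Gamma^{(1)}(t)-\Gamma^{(1)}(t')\|\ge\tfrac12|B(t)-B(t')|^{1/2}.$$

The curve $\Gamma^{(2)}(t)=\sqrt{b(t)}(\cos t,\sin t)$ obeys the same derivative bounds. For $|t-t'|\le1$, it satisfies $\|\Gamma^{(2)}(t)-\Gamma^{(2)}(t')\|\ge\sqrt{b(t)}\sin|t-t'|$. Take $\Gamma=(\Gamma^{(1)},\Gamma^{(2)})$. ∎

**Lemma 9.** *Suppose that $\sum_k\delta_k<\infty$, and let $d=d_1+2$. There are $a>0$ and points $u^k\in(0,\infty)^d$, $k\ge0$, with $u^k\to a\mathbf 1$, such that the quantities*
$$v_i^k:=\omega\Big(\sqrt{(u_i^{k-1})^2+\epsilon_{k-1}}\Big)u_i^k,\qquad \mu_k:=\inf_{j\ne k}\langle v^k,u^j-u^k\rangle\qquad(k\ge1)$$
*satisfy $\mu_k>0$ for all $k\geq1$ and $\mu_k/\delta_{k-1}\to\infty$.*

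*Proof.* Choose $a>0$ with $\alpha:=-\varphi''(a)>0$. Put $\beta=-a\omega'(a)>0$ and
$$W(t,\epsilon)=\omega(a)\frac{\omega(\sqrt{t^2+\epsilon})}{\omega(\sqrt{a^2+\epsilon})},\qquad \beta_k=-a\,\partial_tW(a,\epsilon_{k-1}).$$
Then $\beta_k>0$ and $\beta_k=\beta+O(\epsilon_{k-1})$.

*Step 1: sampling the curve.* Choose summable $\tau_k>0$ with $\tau_k/\delta_{k-1}\to\infty$. For an integer $T\ge1$, apply Lemma 8 to
$$b(t)=\sum_{j\ge1}\frac{\tau_j}{1+(t-j/T)^2}.$$
Write $\Gamma_k=\Gamma(k/T)$, $\Delta_k=\Gamma_k-\Gamma_{k-1}$ and $E_k=\sum_{l>k}\|\Delta_l\|^2$. Put $b_k=b(k/T)\ge\tau_k$.

For $k\ge1$ and $j\ne k$, let $q=\|\Gamma_j-\Gamma_k\|$ and $h=|j-k|$. With absolute constants,
$$q\ge c\min\{h/T,1\}\sqrt{b_k},\qquad \|\Delta_k\|\le C\sqrt{b_k}/T\le Cq.\tag{13}$$
We claim that
$$\big|E_j-E_k+\langle\Delta_k,\Gamma_j-\Gamma_k\rangle\big|\le Cq^2/T.\tag{14}$$

The expression on the left is $\big|\sum_l\langle\Delta_k-\Delta_l,\Delta_l\rangle\big|$, summed over $\min\{j,k\}<l\le\max\{j,k\}$. If $h\le T$, the bound on $\Gamma''$ makes it at most $Ch^2b_k/T^3\le Cq^2/T$. If $h>T$, then
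$$|E_j-E_k|\le\frac CT\Big|\int_{k/T}^{j/T}b\Big|\le \frac{Cq^2}T,\qquad \|\Delta_k\|\le \frac{Cq}T.$$
This proves (14). Fix $T$ so that its constant satisfies $\beta C/T\le\alpha/8$.

*Step 2: a linearized trajectory.* For an integer $k_0\geq1$ and a number $L\ge2$, put
$$\xi_k=\begin{cases}L^{k_0-k},&k<k_0,\\0,&k\ge k_0,\end{cases}\qquad z^k=(\Gamma_k,\xi_k),\qquad H_k=\beta E_k+\sqrt L\,\xi_k^2.$$
We choose $k_0$ and $L$ so that, for all $k\ge1$ and $j\ne k$,
$$S_{jk}:=H_j-H_k+\langle\beta z^k-\beta_kz^{k-1},z^j-z^k\rangle\ge-\frac\alpha4\|z^j-z^k\|^2.\tag{15}$$

If $j,k\ge k_0$, then (14) gives $S_{jk}\ge-\frac\alpha8q^2-C\epsilon_{k-1}q$. We have $q\ge c\sqrt{\tau_k}/T$ and $\epsilon_{k-1}=o(\sqrt{\tau_k})$. So (15) holds for these pairs once $k_0$ is large. Fix such a $k_0$.

For the remaining pairs,
$$S_{jk}=\sqrt L(\xi_j^2-\xi_k^2)+(\beta\xi_k-\beta_k\xi_{k-1})(\xi_j-\xi_k)+O(1),$$
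where the last term is bounded uniformly in $j,k,L$. As $L\to\infty$, this is $\sqrt L\,\xi_j^2(1+o(1))$ if $j<k$, and $\beta_kL\xi_k^2(1+o(1))$ if $k<j$. Both estimates are uniform over these pairs. Hence $S_{jk}>0$ for large $L$. Fix such an $L$.

The sequences $z^k$ and $H_k$ are bounded and tend to zero. With a constant depending on the choices made so far,
$$|H_j-H_k|+\|z^k-z^{k-1}\|+\epsilon_{k-1}\le C\|z^j-z^k\|\qquad(k\geq1,\ j\ne k).\tag{16}$$
For $j\ge k_0$ and $k>k_0$, this follows from (13) and (14). For all other pairs, $\|z^j-z^k\|$ is bounded away from zero.

*Step 3: lifting.* Identify $\mathbb R^{d_1+1}$ isometrically with $\mathbf 1^\perp\subset\mathbb R^d$, and write $\Phi(u)=\sum_i\varphi(u_i)$. For small $s>0$, the implicit function theorem gives numbers $h_k$ such that
$$u^k=a\mathbf 1+sz^k+h_k\mathbf 1\qquad\text{satisfies}\qquad\Phi(u^k)=\Phi(a\mathbf 1)+s^2H_k.$$
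Since $\nabla\Phi(a\mathbf 1)$ is parallel to $\mathbf 1$, we have $h_k=O(s^2)$. By (16), also $h_j-h_k=O(s^2\|z^j-z^k\|)$. These bounds, and those below, are uniform in $j$ and $k$. Moreover $u^k\to a\mathbf 1$.

Put $\lambda_k=\omega(a)/\omega(\sqrt{a^2+\epsilon_{k-1}})\in[1,\lambda_1]$. Then
$$\lambda_kv_i^k-\varphi'(u_i^k)=u_i^k\big[\omega(u_i^{k-1})-\omega(u_i^k)\big]+u_i^k\big[W(u_i^{k-1},\epsilon_{k-1})-W(u_i^{k-1},0)\big].$$
The first term on the right is $(\beta+O(s))(u_i^k-u_i^{k-1})$. The smooth function $W(t,\epsilon)-W(t,0)$ vanishes when $t=a$ and when $\epsilon=0$. So the second term is $(\beta-\beta_k+O(s\epsilon_{k-1}))(u_i^{k-1}-a)$. By (16), for every $j\neq k$,
$$\lambda_kv^k=\nabla\Phi(u^k)+s(\beta z^k-\beta_kz^{k-1})+O(s^2\|z^j-z^k\|).$$

Taylor's formula gives
$$\langle\nabla\Phi(u^k),u^j-u^k\rangle=s^2(H_j-H_k)+\big(\tfrac\alpha2+O(s)\big)s^2\|z^j-z^k\|^2.$$
Combining the last two displays with (15), we obtain, for a fixed small $s$,
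$$\lambda_k\langle v^k,u^j-u^k\rangle=s^2\Big[S_{jk}+\big(\tfrac\alpha2+O(s)\big)\|z^j-z^k\|^2\Big]\ge\frac\alpha8s^2\|z^j-z^k\|^2.$$
By (13), $\mu_k\ge c\tau_k$ for all $k\ge1$. ∎

Two more coordinates turn this trajectory into a counterexample. They are set to zero in alternate steps, so neither can grow.

**Theorem 2.** *Let $\varphi$ satisfy Assumption 1(ii), and run Algorithm 1 with a scalar schedule $\epsilon_k\downarrow0$.*

*(i) If $\sum_k\sqrt{\epsilon_k}=\infty$, then for every $f$ and $X$ satisfying Assumption 1(i) and every $x^0\in X$, some cluster point is stationary.*

*(ii) If $\sum_k\sqrt{\epsilon_k}<\infty$, there is a compact convex set $X\subset\mathbb R^{n_0}$ containing a nonempty open set of starting points from which the iterates, with $f=0$, converge to a nonstationary point. The dimension $n_0$ is an absolute constant.*

*Proof.* (i) By (2) and (4), $\sum_k\delta_kR_k^2<\infty$. Hence $\liminf_k R_k=0$, and Lemma 2 applies.

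(ii) Use Lemma 9, and put $n_0=d+2$ and $z=\frac5{2d\varphi'(a)}\mathbf 1\in\mathbb R^d$. We have $v^k\to\varphi'(a)\mathbf 1$, and $1/\omega(\delta)\sim\delta$ as $\delta\to0$. So there is $k_1\ge2$ such that
$$\mu_k\ge9/\omega(\delta_{k-1}),\qquad\langle v^k,z\rangle\le3\qquad(k\ge k_1).\tag{17}$$

Let $\iota^k=(0,0)$ for $k<k_1$. For $k\ge k_1$, let $\iota^k$ alternate between $(3,0)$ and $(0,3)$. Define $x^0=(u^0,0,0)$ and
$$x^k=\big(u^k,\ \iota^k/\omega(\delta_{k-1})\big)\qquad(k\ge1).$$
Then $x^k\to\bar x:=(a\mathbf 1,0,0)$.

If one of the last two coordinates is nonzero in $x^k$, it is zero in $x^{k-1}$, so its weight is $\omega(\delta_{k-1})$. The subproblem formed at $x^{k-1}$ therefore has gradient $V^k=(v^k,\iota^k)\ge0$ at $x^k$. By (17), $\langle V^k,x^j-x^k\rangle\ge0$ for all $j$. For $k<k_1$ and $j\ne k$, this product is at least $\mu_k$. Letting $j\to\infty$ gives the same bounds with $\bar x$ in place of $x^j$.

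Put $\hat x=\bar x+t(-z,1,1)$. For $k\ge k_1$,
$$\langle V^k,\hat x-x^k\rangle\ge t\,(3-\langle v^k,z\rangle)\ge0.$$
For the finitely many $k<k_1$, this product is at least $\mu_k/2$ if $t>0$ is small. Fix such a $t$.

Let $X$ be the closed convex hull of $\hat x$, all the $x^k$, and the cube $x^0+[0,1]^{n_0}$. Then $-V^k\in N(x^k|X)$ for every $k\ge1$. So Algorithm 1, started at $x^0$, generates exactly $(x^k)$. Its limit is not stationary, because
$$J_0'(\bar x;\hat x-\bar x)=t\big(2-\tfrac52\big)<0.$$

Finally, every generating point $x\ne x^1$ of $X$ satisfies $\langle V^1,x-x^1\rangle\ge\mu_1/2$. These products stay positive under a small change of the initial weights. All starting points near $x^0$ therefore give the same $x^1$ and the same later iterates. Those in the interior of the cube form a nonempty open subset of $X$. ∎

For $\epsilon_k=(k+1)^{-a}$ with $a>0$, a stationary cluster point is thus guaranteed exactly when $a\le2$.

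### 4.4 Global convergence with nonmonotone relaxation

In Lemma 7, the relaxation cannot recover after a gate has forced it down. Algorithm 2 lets it recover, and this is enough.

**Theorem 3.** *Under Assumption 1, Algorithm 2 satisfies $\delta_k\to0$, and every cluster point of its iterates is stationary for (1).*

*Proof.* The function $\delta\mapsto J(x;\delta^2\mathbf 1)$ is nondecreasing and $m$-Lipschitz. By (3),
$$J(x^{k+1};\epsilon^{k+1})\le J(x^k;\epsilon^k)-D_k+m\kappa D_k\le J(x^k;\epsilon^k)-\tfrac12D_k.$$
Hence $\sum_kD_k<\infty$.

If only finitely many halvings occurred, $\delta_k$ would be bounded away from zero. Then (2) would give $R_k\to0$ and force another halving. So halvings occur infinitely often. The increases of $\delta_k$ are summable, and therefore $\delta_k\to0$. In particular, the weights are bounded away from zero, and $\|x^{k+1}-x^k\|^2\le CD_k$.

Suppose that $\bar x$ is a nonstationary cluster point. By Lemma 2, there are $\varrho,\eta>0$ such that $R_k\ge\eta>\delta_k$ for all large $k$ with $\|x^k-\bar x\|\le2\varrho$. No halving occurs at these indices, so the iterates leave this ball infinitely often.

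Take a large $j$ with $\|x^j-\bar x\|\le\varrho$, and let $l>j$ be the first index with $\|x^l-\bar x\|>2\varrho$. For $j\le k<l$, (2) gives
$$\delta_{k+1}=\delta_k+\kappa D_k\ge(1+\kappa\eta^2/2)\,\delta_k,\qquad \|x^{k+1}-x^k\|^2\le (C/\kappa)\,\delta_{k+1}.$$
Summing a geometric series, we obtain
$$\varrho\le\sum_{k=j}^{l-1}\|x^{k+1}-x^k\|\le C'\sqrt{\delta_l},$$
with $C'$ independent of $j$. This contradicts $\delta_k\to0$. ∎

## 5 Conclusions

For the penalties of Assumption 1, the stationarity guarantee of the $\ell_1$ variant of AIR does not extend to the $\ell_2$ variant under any nonincreasing update of the relaxation. Among scalar schedules decreasing to zero, those with $\sum_k\sqrt{\epsilon_k}=\infty$ are exactly the ones that always retain a stationary cluster point. Allowing summable increases restores the full guarantee on compact convex sets.

Several questions remain.

- Our counterexamples are not built from semialgebraic data. We do not know whether some nonincreasing rule gives the full guarantee when $f$ and $X$ are semialgebraic.
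- We have not determined the least dimension $n_0$ in Theorem 2.
- Theorem 3 gives no rate, and we have not tested Algorithm 2 numerically.
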